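# Beyond the Largest Energy in Simple Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-payoff game is simple if it has no simple cycle of weight zero. Ohlmann showed that the algorithm of Gurvich, Karzanov and Khachiyan (GKK) solves such games in time $O(m(N+E^++E^-+1))$. Here $m$ is the number of edges, $N$ is the largest absolute weight, and $E^+$ and $E^-$ are the largest finite energy and dual energy in absolute value. We improve this bound in two ways, over the same games.

First, we give a deterministic algorithm running in time $O(m\cdot\min(E^++E^-+1,\sqrt n\,A))$. Here $n$ is the number of vertices and $A$ is one plus the *average* finite energy or dual energy, taking the larger of the uniform and degree-weighted averages.

Second, suppose that only $k$ vertices, of total degree $d$, have a finite energy or dual energy above $\theta$ in absolute value. We then solve the game in time $(\theta+1)((k+1)m+dk^{O(1)})$, up to factors polynomial in $\log(nN)$. This second result applies a recent polynomial-time algorithm to games with at most $k+1$ vertices.

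Neither result changes the worst-case bound $O(mnN)$.

## 1 Introduction

### Mean-payoff and energy games

Two players, Min and Max, move a token along the edges of a finite directed graph with integer weights. In the mean-payoff game they compete over the long-run average weight. In the energy game they compete over the supremum of the partial sums, and in the dual-energy game over their infimum. All three games are positionally determined [EM79, BFLMS08].

We consider *simple* games, in which no simple cycle has weight zero. The vertices then split into a set $W^-$ of negative mean-payoff value and a set $W^+$ of positive value. The energy value is finite exactly on $W^-$, and the dual-energy value exactly on $W^+$. We write $e(v)$ for the absolute value of whichever is finite, and call it *the energy of $v$*. To *solve* the game is to compute $W^-$, $W^+$ and $e$.

Let $n$, $m$ and $N$ be the number of vertices, the number of edges and the largest absolute weight. The GKK algorithm [GKK88] repeatedly adds a constant to the potential of a set of vertices, and spends time $O(m)$ on each iteration. Pisaruk [Pis99] bounded the number of iterations by $O(n^2N)$.

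The value iteration of Brim, Chaloupka, Doyen, Gentilini and Raskin [BCDGR11] runs in time $O(mnN)$. It pays for a vertex of $W^-$ in proportion to its energy, but it may raise a vertex of $W^+$ up to $nN$ before giving up on it. Accelerations are studied in [DKZ19, CCO25]. Chatterjee, Henzinger, Krinninger and Nanongkai [CHKN14] obtain better bounds for special weight structures, for instance when a short list of possible energies is known in advance.

Ohlmann [Ohl21] proved that over simple games the GKK algorithm stops within $N+E^++E^-+1$ iterations, where $E^+$ and $E^-$ are the largest energies over $W^-$ and $W^+$. To our knowledge this is still the best bound in terms of the energies of the given game.

In 2026, OpenAI gave a quasipolynomial algorithm [Ope26] and then a strongly polynomial one; see [LXF26, Com26] for accounts of the latter. The known degrees are large: Comin [Com26] derives a bound of $O(m+n^{58.70})$ operations from work of Hajiaghayi and Mittal. The pseudopolynomial bounds therefore remain the smaller ones unless the energies are very large.

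### Our contribution

A single vertex of large energy is enough to spoil Ohlmann's bound. We give bounds that do not have this weakness.

Let $\deg(v)$ count the edges entering and leaving $v$. For $\theta\in\mathbb N\cup\{\infty\}$, put $e_\theta(v)=1+\min(e(v),\theta)$ and
$$
A_\theta=\max\Big(\frac1n\sum_v e_\theta(v),\ \frac1{2m}\sum_v\deg(v)\,e_\theta(v)\Big),\qquad A=A_\infty .
$$

**Theorem 1.** *A deterministic algorithm solves simple games in time*
$$
O\big(m\cdot\min(E^++E^-+1,\ \sqrt n\,A)\big).
$$

The first term of the minimum is easy to obtain, and the content of the theorem is the second. Since the largest energy can be of order $nA$, the gain over [Ohl21] can reach a factor $\sqrt n$, even when $N$ is left out of the comparison.

Our second result allows the largest energies to be discarded altogether. The notation $\tilde O$ hides factors polynomial in $\log(nN)$.

**Theorem 2.** *There are a constant $\gamma$ and a deterministic algorithm solving simple games with the following guarantee. Let $\theta\ge0$ be any integer, let $k$ be the number of vertices of energy greater than $\theta$, and let $d$ be the sum of their degrees. Then the running time is*
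$$
\tilde O\big(m\cdot\min(\theta+1,\sqrt n\,A_\theta)+(k+1)\,mA_\theta+(\theta+1)\,d\,k^{\gamma}\big).
$$
*In particular, it is $\tilde O\big((\theta+1)((k+1)m+dk^\gamma)\big)$.*

The algorithm is given neither $\theta$ nor the $k$ exceptional vertices. Up to polylogarithmic factors, the largest energy in Ohlmann's bound can thus be replaced by the $(k+1)$-th largest, for any polylogarithmic $k$. The constant $\gamma$ comes from the polynomial-time algorithm, which Theorem 1 does not use.

A small example separates the bounds. Take a vertex $p$ with a loop of weight $1$, a vertex $q$ with a loop of weight $-1$, and a vertex with a single edge of weight $n$ to $q$. For $1\le i\le n-3$, add a Min vertex with an edge of weight $1$ to $q$ and an edge of weight $-2i$ to $p$. One energy equals $n$ and all others are at most $1$. Ohlmann's bound is $\Theta(n^2)$, whereas Theorem 1 gives $O(n^{3/2})$ and Theorem 2 gives $\tilde O(n)$.

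Both theorems come from one procedure, which has the GKK algorithm with unit steps as a special case. The procedure takes a guess $H$ for $W^+$, lets the potential of $H$ grow implicitly, and pays only to correct individual vertices. A correction inside $H$ may call for one outside $H$, which may in turn make the first one unnecessary. We never undo a correction. This causes delays, but we show that the total delay is at most the number of wrongly guessed vertices. Scaling the weights by slightly more than this number makes the delay harmless.

Our two invariants are an approximate form of Ohlmann's bi-safety. Lemma 4 is a variant of the comparison principle for boxes used in [Ope26], and the edge counters of Appendix A come from [BCDGR11]. Scaling weights to make room for a small perturbation is a standard device [BV07].

Section 2 fixes notation. Section 3 presents the procedure and its invariants. Theorems 1 and 2 are proved in Sections 4 and 5, and the data structures are described in the appendices.

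## 2 Preliminaries

### Mean-payoff and energy games

A game consists of a finite directed graph on a vertex set $V=V_{\rm Min}\sqcup V_{\rm Max}$, with no sink and no parallel edges, together with an integer weight $w(vu)$ on each edge $vu$. Throughout, we fix a simple game; note that $N\ge1$. Operations on integers of $O(\log(nN))$ bits have unit cost.

We write $\mathrm{En}^+(v)\in[0,\infty]$ and $\mathrm{En}^-(v)\in[-\infty,0]$ for the energy and dual-energy values. Thus $e=\mathrm{En}^+$ on $W^-$ and $e=-\mathrm{En}^-$ on $W^+$. The *dual game* is obtained by exchanging the players and negating the weights. It is simple, it has the same function $e$, and it exchanges $W^-$ and $W^+$.

### Potentials

For an integer $K\ge1$ and a potential $y$ on $V$, let
$$
F_K(y)(v)=\begin{cases}\max_{vu}\,\big(Kw(vu)+y(u)\big)&\text{if }v\in V_{\rm Max},\\ \min_{vu}\,\big(Kw(vu)+y(u)\big)&\text{if }v\in V_{\rm Min}.\end{cases}
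$$
We write $F$ when $K$ is clear. This operator is monotone and commutes with adding a constant. Moreover $F_K(Ky)=KF_1(y)$. We use the following standard facts.

**Theorem 3** ([BFLMS08, BCDGR11]). *The map $\mathrm{En}^+$ is the least $y:V\to[0,\infty]$ such that $F_1(y)\le y$. The map $\mathrm{En}^-$ is the greatest $y:V\to[-\infty,0]$ such that $y\le F_1(y)$. Their finite values are integers of absolute value at most $(n-1)N$.*

Simplicity gives a comparison principle.

**Lemma 4.** *Let $y:V\to\mathbb R\cup\{-\infty\}$ and $z:V\to\mathbb R\cup\{+\infty\}$. Assume that every vertex $v$ with $y(v)>z(v)$ satisfies $y(v)\le F(y)(v)$ and $F(z)(v)\le z(v)$. Then $y\le z$.*

*Proof.* Suppose that $y-z$ has a positive maximum, and let $v$ attain it. Choose an edge $vu$ attaining $F(y)(v)$ if $v\in V_{\rm Max}$, and attaining $F(z)(v)$ if $v\in V_{\rm Min}$. In both cases
$$
y(v)\le Kw(vu)+y(u)\qquad\text{and}\qquad Kw(vu)+z(u)\le z(v).
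$$
Hence $u$ also attains the maximum, and both inequalities are equalities. Repeating this step, we close a simple cycle of weight zero, a contradiction. ∎

## 3 The two-speed algorithm

The algorithm is specified by an integer $K\ge1$ and a partition $V=L\sqcup H\sqcup X$. The sets $L$ and $H$ are guesses for $W^-$ and $W^+$. The set $X$ holds vertices whose potential is obtained by solving an equation. It is empty until Section 5.

The state consists of a time $t$ and a counter $c(v)$ for each $v\notin X$, all initially zero. It determines a potential $y$ by
$$
y(v)=\begin{cases}c(v)&\text{if }v\in L,\\ t-c(v)&\text{if }v\in H,\\ \max\big(0,\min(t,F(y)(v))\big)&\text{if }v\in X.\end{cases}\tag{1}
$$
The last line is a system of equations. It implies that, for $v\in X$,
$$
y(v)>0\ \Rightarrow\ y(v)\le F(y)(v),\qquad\qquad y(v)<t\ \Rightarrow\ F(y)(v)\le y(v).\tag{2}
$$

**Lemma 5.** *System (1) has a unique real solution $y$, and this solution is integral. Moreover:*

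1. *if $z\ge0$, $F(z)\le z$, and $y\le z$ outside $X$, then $y\le z$;*
2. *if $z\le t$, $z\le F(z)$, and $z\le y$ outside $X$, then $z\le y$;*
3. *increasing $t$ by one with the counters fixed increases each $y(v)$ by $0$ or $1$.*

*Proof.* The last line of (1) defines a monotone map from $\{0,\dots,t\}^X$ to itself, which has a fixed point. If $y$ and $y'$ are solutions and $y(v)>y'(v)$, then $v\in X$, $y(v)>0$ and $y'(v)<t$. So (2) and Lemma 4 give $y\le y'$, and uniqueness follows.

In item 1, a vertex with $y(v)>z(v)$ lies in $X$ and has $y(v)>0$, so (2) and Lemma 4 apply again. Item 2 is symmetric.

For item 3, let $y'$ be the potential at time $t+1$. If $y(v)>y'(v)$, then $v\in X$, $y(v)>0$ and $y'(v)<t+1$. If $y'(v)>y(v)+1$, then $v\in X$, $y'(v)>0$ and $y(v)<t$. Apply Lemma 4 to the pairs $(y,y')$ and $(y',y+1)$. ∎

A vertex $v\in H$ is *unstable* if $F(y)(v)<y(v)$. A vertex $v\in L$ is *unstable* if $F(y)(v)>y(v)$. To *correct* $v$ is to increase $c(v)$ by one. The algorithm proceeds in rounds, each of three steps.

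1. Increase $t$ by one.
2. While some unstable vertex of $H$ has not been corrected in this round, correct it.
3. While some unstable vertex of $L$ has not been corrected in this round, correct it.

The potential $y$ always refers to the current state. Between two rounds we allow vertices to be moved from $L\cup H$ to $X$. Each vertex is corrected at most once per round, so $0\le y\le t$ at all times.

Consider the case $L=V$ and $K=1$. A round then adds one to the potential of the vertices from which Max can force the first nonzero modified weight $w(vu)+y(u)-y(v)$ to be positive. This is the GKK reduction with step size one.

The first invariant holds whatever the guess.

**Lemma 6.** *At the end of every round, $y\le K\cdot\mathrm{En}^+$.*

*Proof.* Let $a=K\cdot\mathrm{En}^+$, so that $a\ge0$ and $F(a)\le a$. By induction, $y\le a$ holds outside $X$ before the round.

Consider the end of step 2. The vertices of $L$ and the corrected vertices of $H$ have the same potential as before the round. A vertex with $y(v)>a(v)$ is therefore either an uncorrected vertex of $H$, or a vertex of $X$ with $y(v)>0$. In both cases $y(v)\le F(y)(v)$. Lemma 4 gives $y\le a$.

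In step 3, a vertex $v$ is corrected only when $y(v)+1\le F(y)(v)\le F(a)(v)\le a(v)$. So each correction preserves $y\le a$ outside $X$, and hence everywhere by Lemma 5(1). ∎

The second invariant is the key to both theorems. It says that the vertices of $W^+$ keep up with the time, provided $K$ exceeds the number of errors in the guess.

**Lemma 7.** *Let $B\subseteq V$ satisfy $|B|<K$. Assume that, throughout the run, $B$ contains every vertex of $W^+\setminus H$ that has a predecessor in $H$. Then at the end of every round,*
$$
y(v)>t-K(e(v)+1)\qquad\text{for all }v\in W^+.
$$

*Proof.* Call an edge $vu$ *good* if both endpoints lie in $W^+$ and $w(vu)-e(u)\ge-e(v)$. Call it *tight* if, in addition, equality holds. By Theorem 3, every Max vertex of $W^+$ has a good outgoing edge, and all edges leaving a Min vertex of $W^+$ are good.

A cycle of tight edges would contain a simple cycle of weight zero, so the tight edges form an acyclic graph. Let $r(v)$ be the largest number of vertices of $B$ on a path of tight edges starting at $v$, not counting $v$ itself. Then $r(v)\le|B|\le K-1$.

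Put $b=Ke+r$ on $W^+$ and $b=+\infty$ on $W^-$. We claim that every good edge satisfies
$$
Kw(vu)-b(u)-\mathbf 1_B(u)\ \ge\ -b(v).\tag{3}
$$
If the edge is tight, this follows from $r(v)\ge r(u)+\mathbf 1_B(u)$. Otherwise it follows from $K(w(vu)-e(u)+e(v))\ge K\ge r(u)+1$. In particular, (3) gives $-b\le F(-b)$.

We prove by induction that $y\ge t-b$ at the end of each round. This suffices, since $b<K(e+1)$ on $W^+$. The inequality holds in the initial state. Consider a round, and let $t$ denote the time after its first step.

We show that throughout step 2,
$$
y\ge t-b\ \text{ on }H,\qquad\qquad y\ge t-1-b\ \text{ on }L\cup X.\tag{4}
$$
At the start of the step, the inequalities on $H$ and $L$ hold by induction. Whenever they hold, the inequality on $X$ follows from Lemma 5(2) with $z=t-1-b$. It remains to check that correcting a vertex $v\in H\cap W^+$ preserves the inequality at $v$.

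Let $vu$ be a good edge. If $u\notin H$ then $u\in B$. So in all cases (4) gives $y(u)\ge t-b(u)-\mathbf 1_B(u)$, and (3) gives $Kw(vu)+y(u)\ge t-b(v)$. Hence $F(y)(v)\ge t-b(v)$. Since $v$ is unstable, $y(v)-1\ge F(y)(v)\ge t-b(v)$. This proves (4).

Now consider the end of step 3. By (4), the vertices of $H$ and the corrected vertices of $L$ satisfy $y\ge t-b$. A vertex with $y(v)<t-b(v)$ is therefore either an uncorrected vertex of $L$, or a vertex of $X$ with $y(v)<t$. In both cases $F(y)(v)\le y(v)$. Lemma 4, applied to the pair $(t-b,\,y)$, concludes the proof. ∎

A set $H$ *misclassifies* the vertices of its symmetric difference with $W^+$. It is *$T$-accurate* if every vertex it misclassifies has energy at least $T$.

**Corollary 8.** *Under the hypothesis of Lemma 7, the following hold.*

1. *Every vertex of $L\cap W^-$ or of $H\cap W^+$ satisfies $c(v)<K(e(v)+1)$.*
2. *For every integer $T\ge1$, after $2KT$ rounds the set $\{v:y(v)\ge KT\}$ is $T$-accurate.*

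*Proof.* The first item restates Lemmas 6 and 7. For the second, a vertex of $W^-$ in this set has $Ke(v)\ge y(v)\ge KT$. A vertex of $W^+$ outside it has $KT>y(v)>2KT-K(e(v)+1)$. In both cases $e(v)\ge T$. ∎

A round does not need to visit the whole graph. The following is proved in Appendix A.

**Lemma 9.** *If $X$ stays empty, then $\tau$ rounds can be performed in time $O\big(\tau+m+\sum_v\deg(v)\,c(v)\big)$, where $c$ denotes the final counters.*

Taking $L=V$, $K=1$ and $B=\varnothing$ gives our starting point.

**Corollary 10.** *A $T$-accurate set can be computed in time $O(mT)$.*

## 4 Improved pseudopolynomial bound

An accurate set makes few errors, because few vertices can have energy far above the average. We use it as the guess from which to compute a more accurate set. The statement below includes a truncation level $\theta$, which is needed in Section 5.

**Proposition 11.** *Given $\theta\in\mathbb N\cup\{\infty\}$ and an integer $\hat A\ge A_\theta$, one can compute a set that misclassifies only vertices of energy greater than $\theta$, in time $O\big(m\cdot\min(\theta+1,\sqrt n\,\hat A)\big)$.*

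*Proof.* Let $T_0=\lceil\sqrt n\,\rceil\hat A$. If $\theta+1\le T_0$, apply Corollary 10 with $T=\theta+1$. Otherwise, use that corollary to compute a $T_0$-accurate set, and let $T=T_0$.

Whenever $T\le\theta$, a vertex of energy at least $T$ has $e_\theta(v)\ge T+1$. Therefore
$$
|\{v:e(v)\ge T\}|\ \le\ \frac{n\hat A}{T+1}\ <\ \frac{n\hat A}{T}.\tag{5}
$$

While $T\le\theta$ and $T<n\hat A$, we perform the following phase. Let $H$ be the current $T$-accurate set, and put
$$
L=V\setminus H,\qquad X=\varnothing,\qquad K=\lceil n\hat A/T\rceil\le 2n\hat A/T .
$$
Run $4KT$ rounds from the initial state. By (5), the hypothesis of Lemma 7 holds with $B=\{v:e(v)\ge T\}$. Corollary 8(2) then gives a $2T$-accurate set, and we double $T$.

We claim that a phase corrects each vertex $v$ at most $4Ke_\theta(v)$ times. If $e(v)\ge T$, this holds because there are only $4KT$ rounds and $e_\theta(v)>T$. If $e(v)<T$, then $v$ is not misclassified and $e_\theta(v)=e(v)+1$, so Corollary 8(1) applies.

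We also have $KT\le2n\hat A\le2m\hat A$. By Lemma 9, the phase thus takes time $O(Km\hat A)=O(nm\hat A^2/T)$. Summing over $T=T_0,2T_0,\dots$ and adding the initial cost gives
$$
O\Big(mT_0+\frac{nm\hat A^2}{T_0}\Big)=O(\sqrt n\,m\hat A).
$$

If the loop ends with $T>\theta$, the current set is as required. Otherwise $n\hat A\le T\le\theta$. Then (5) shows that no vertex has energy at least $T$, so the current set is $W^+$. ∎

It remains to compute the energies and to remove the need to know $A$.

*Proof of Theorem 1.* A candidate $H$ for $W^+$ can be tested by value iteration. Start with $y=\infty$ on $H$ and $y=0$ elsewhere. While some $v\notin H$ has $F_1(y)(v)>y(v)$, increase $y(v)$ by one. With the edge counters of Appendix A, an increase at $v$ costs $O(\deg(v))$. Then do the same in the dual game, with $V\setminus H$ in place of $H$.

If both iterations stop, Theorem 3 gives $V\setminus H\subseteq W^-$ and $H\subseteq W^+$, so $H=W^+$. Conversely, suppose that $H=W^+$. The first iteration then maintains $y\le\mathrm{En}^+$, so it stops with $y=\mathrm{En}^+$, and similarly for the second. In this case the test outputs $e$ in time $O(mA)$.

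For $\hat A=1,2,4,\dots$, run Proposition 11 with $\theta=\infty$, followed by the test. Abort the attempt after $C\sqrt n\,m\hat A$ steps, where $C$ is a large enough constant. Every completed attempt is correct, and an attempt completes as soon as $\hat A\ge A$. The total time is $O(\sqrt n\,mA)$.

In parallel, for $T=1,2,4,\dots$, run Corollary 10 followed by the test, and abort after $CmT$ steps. An attempt completes as soon as $T>\max(E^+,E^-)$, because the set is then $W^+$ and $A\le T$. This takes total time $O(m(E^++E^-+1))$. We return whichever answer comes first. ∎

## 5 Discarding the largest energies

We now use the set $X$. A vertex that has been corrected too often must have large energy, and we move it to $X$, where it needs no more corrections. To solve the equations on $X$ we rely on the following result. It appears as [LXF26, Lemma 5], with the interval centred at zero, and rests on OpenAI's extremal-price search.

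**Theorem 12** ([LXF26]). *Given a game and an integer $t\ge1$, a solution of $y=\max(0,\min(t,F_1(y)))$ can be computed deterministically in time polynomial in the binary length of the input.*

Let $M$ be the least power of two that is at least $nN$. By Theorem 3, $e(v)+1\le M$ for all $v$.

**Proposition 13.** *Let $0\le\theta<M$. Let $B$ be the set of vertices of energy greater than $\theta$, and let $k$ and $d$ be its size and total degree. Suppose we are given $\theta$, an integer $K$ with $k<K\le2n$, and a set $H$ that misclassifies only vertices of $B$. Then $\mathrm{En}^+$ can be computed in time*
$$
\tilde O\big(KmA_\theta+K(\theta+1)\,d\,k^{O(1)}\big).
$$

*Proof.* Run the two-speed algorithm from $L=V\setminus H$ and $X=\varnothing$. After each round, move to $X$ every vertex whose counter has reached $K(\theta+1)$. Stop after the first round with $t\ge2KM$ in which no vertex is corrected. There are at most $nK(\theta+1)\le nKM$ corrections, so we stop by time $t_{\max}=(n+2)KM$.

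We first show that $X\subseteq B$ throughout. As long as this inclusion holds, we have $W^+\setminus H\subseteq B$, so Lemma 7 applies. A vertex $v\notin B$ is not misclassified, so Corollary 8(1) gives $c(v)<K(e(v)+1)\le K(\theta+1)$. Such a vertex is therefore not moved to $X$, and the inclusion persists. It also follows that every vertex $v$ is corrected at most $Ke_\theta(v)$ times.

Consider the final potential $y$. Lemmas 6 and 7 give
$$
y\le K(n-1)N<KM\ \text{ on }W^-,\qquad\qquad y>t-KM\ge KM\ \text{ on }W^+ .
$$
Let $y'$ equal $y$ where $y<KM$, and $\infty$ elsewhere. Then $y'$ is finite exactly on $W^-$. We show that $y'=K\cdot\mathrm{En}^+$.

Let $v\in W^-$. All counters are below $KM$, so the vertices of $H$ have $y>KM$, and hence $v\in L\cup X$. If $v\in L$, then $v$ is not unstable, since the last round made no correction. If $v\in X$, then $y(v)<t$. In both cases $F(y)(v)\le y(v)$.

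An edge $vu$ with $u\in W^+$ satisfies
$$
Kw(vu)+y(u)>KM-KN\ge K(n-1)N\ge y(v).
$$
So the edges that witness $F(y)(v)\le y(v)$ all end in $W^-$, and therefore $F(y')\le y'$. Theorem 3 gives $K\cdot\mathrm{En}^+\le y'$, and Lemma 6 gives equality.

The rounds are not all performed explicitly. Appendix B shows how to simulate them within the stated time. ∎

*Proof of Theorem 2.* Consider all triples $(\theta'+1,K,\hat A)$ of powers of two with $\theta'+1\le M$, $K\le2n$ and $\hat A\le M$. There are $O(\log^3(nN))$ of them. For each triple, run Proposition 11 with parameters $\theta'$ and $\hat A$, and then Proposition 13 with parameters $\theta'$ and $K$. Do this both in the game and in its dual. Interleave the computations for all triples.

A triple may violate the hypotheses of these propositions, so we check its output in time $O(m)$. We check that $F_K(y')\le y'$, that the same holds in the dual run, and that every vertex receives a finite value in one of the two runs. Lemma 6 holds for all parameters. Together with Theorem 3, it shows that an output passing this check has $y'=K\cdot\mathrm{En}^+$ wherever $y'$ is finite, and likewise in the dual. Such an output therefore solves the game, and we return the first one.

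Now fix $\theta$, and the corresponding $k$ and $d$. We may assume that $\theta<M$, since larger values do not decrease the claimed bound. Let $\theta'+1$, $K$ and $\hat A$ be the least powers of two that are at least $\theta+1$, $k+1$ and $A_{\theta'}$ respectively. Then $A_{\theta'}\le2A_\theta$, and every vertex of energy greater than $\theta'$ has energy greater than $\theta$. This triple satisfies the hypotheses of both propositions, and its computation takes time
$$
\tilde O\big(m\cdot\min(\theta+1,\sqrt n\,A_\theta)+(k+1)\,mA_\theta+(\theta+1)\,d\,k^{O(1)}\big).
$$
Its output passes the check. The last assertion of the theorem follows from $A_\theta\le\theta+1$. ∎

We do not know whether the factor $\sqrt n$ in Theorem 1 can be removed.

## A Proof of Lemma 9

Call an edge $vu$ *violated* in either of two cases:

- $v\in L$ and $Kw(vu)+y(u)>y(v)$;
- $v\in H$ and $Kw(vu)+y(u)<y(v)$.

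A vertex of $L\cap V_{\rm Max}$ or of $H\cap V_{\rm Min}$ is unstable exactly when one of its outgoing edges is violated. Any other vertex of $L\cup H$ is unstable exactly when all its outgoing edges are violated.

By Lemma 5(3), a violated edge stays violated when $t$ increases with the counters fixed. The *deadline* of an edge that is not violated is the first time at which it would become violated if the counters stayed fixed.

When $X=\varnothing$, deadlines are computed in constant time:

- an edge inside $L$ or inside $H$ has no deadline;
- an edge $vu$ from $L$ to $H$ has deadline $c(v)+c(u)-Kw(vu)+1$;
- an edge $vu$ from $H$ to $L$ has deadline $c(v)+c(u)+Kw(vu)+1$.

We store $t$, the counters, the status of each edge, and the number of violated edges leaving each vertex. For each time up to $\tau$, we keep a doubly linked list of the edges with that deadline. For each of $H$ and $L$, we also keep a doubly linked list of the unstable vertices not yet corrected in the current round. Initialisation takes time $O(\tau+m)$.

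Step 1 marks as violated the edges whose deadline is the new value of $t$. The cost of marking an edge is charged to the computation of its deadline.

A correction at $v$ affects only the edges incident to $v$. We recompute their statuses and deadlines, and update the counts and lists, in time $O(\deg(v))$.

At the end of a round, the corrected vertices that are still unstable are put back in their lists. This is charged to their corrections. The total time is $O(\tau+m+\sum_v\deg(v)c(v))$. ∎

## B Running time in Proposition 13

Put $\Theta=K(\theta+1)$. Recall that $X\subseteq B$, and that each vertex $v$ is corrected at most $Ke_\theta(v)\le\Theta$ times. We keep the structures of Appendix A for the edges leaving $L\cup H$. Deadlines are now stored in a priority queue, and those beyond $t_{\max}$ are ignored.

**Skipping rounds.** Suppose that no vertex is unstable before a round and that no deadline falls in it. Then the round only increases $t$. We skip such rounds by jumping to the next deadline, or to the stopping time if that comes first.

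If some vertex is unstable before a round, it is still unstable after step 1, so the round makes at least one correction. Hence every round that we perform, except the last, can be charged to a correction or to a computed deadline.

Leaving aside the edges that enter $X$, the total time is
$$
\tilde O\Big(m+\sum_v\deg(v)\,Ke_\theta(v)\Big)=\tilde O(KmA_\theta).
$$

**Evaluating $y$ on $X$.** For $s\in X$, let $\mathrm{ext}$ denote the maximum or the minimum according to the owner of $s$, and put
$$
\alpha_s=\mathop{\mathrm{ext}}_{su,\ u\in L}\big(Kw(su)+c(u)\big),\qquad \beta_s=\mathop{\mathrm{ext}}_{su,\ u\in H}\big(Kw(su)-c(u)\big).
$$
A quantity defined over an empty set of edges is omitted. We maintain these numbers with one heap each, which fits within the time bound above.

Given a time $t\ge1$, build a game on $X\cup\{o\}$, where $o$ is a new vertex, as follows.

- The edges inside $X$ are kept, with weights $Kw$.
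- The vertex $o$ has only a loop, of weight $-1$.
- Each $s\in X$ with a successor outside $X$ has an edge to $o$ of weight $\mathrm{ext}(\alpha_s,t+\beta_s)$.

In the equation of Theorem 12 for this game, the vertex $o$ necessarily takes the value $0$. The remaining equations are then exactly those of (1). By the uniqueness in Lemma 5, Theorem 12 returns $y$ on $X$. One such *evaluation* takes time $\tilde O(k^{O(1)})$.

**Edges entering $X$.** There are at most $d$ of them. Since being violated is monotone in $t$, the status and deadline of such an edge can be found by binary search, using $O(\log t_{\max})$ evaluations. They must be recomputed in three situations.

1. The source of the edge is corrected. This happens at most $\Theta$ times per edge.
2. The set $X$ grows. This happens at most $k$ times.
3. Some $\alpha_s$ or $\beta_s$ changes while $X$ stays the same.

While $X$ is fixed, each $\alpha_s$ and each $\beta_s$ is a monotone integer that varies by at most $\Theta$ in total. The third situation therefore arises at most $2k\Theta$ times for each of the at most $k$ nonempty values of $X$.

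Altogether we need $O(d\,k^2\,\Theta\log t_{\max})$ evaluations, including a last one to output $y$ on $X$. They take time $\tilde O(K(\theta+1)\,d\,k^{O(1)})$, which completes the proof. ∎
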